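# The Minimax Regret of Online Bandit Learning with Non-convex Ridge Losses and Unconstrained Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning from noisy bandit feedback with losses $f_t(\mathbf u_t^\top\mathbf x)$, where $f_t$ is bounded and non-increasing and $\mathbf u_t\in\mathbb R^d$ is a unit vector. The known regret bound with polynomial dependence on $d$ requires the $\mathbf u_t$ to be nearly constant. We allow them to be arbitrary. In exchange, the learner may play outside the unit ball that contains the comparator, and we show that such a relaxation is necessary.

The regret is then governed by how well polynomials of logarithmic degree approximate the losses. For $L$-Lipschitz losses with $L\ge2$ and $\log T\lesssim d\le T/2$, the minimax regret is $\Theta(T\min\{1,L/\log T\})$ against oblivious adversaries and $\Theta(T\min\{1,L/\log(T/d)\})$ against adaptive ones. For the sigmoid loss with a fixed, known slope $L$, adaptive adversaries and $\log^2T\le d\le T$, it is
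$$d^{1-\alpha}T^{\alpha+o(1)},\qquad \alpha=\max\Big\{\frac12,\ \frac2\pi\arctan\frac L\pi\Big\}.$$
These results are statistical: our algorithms do not run in polynomial time.

## Introduction

In online bandit learning, a learner repeatedly chooses an action and observes only the cost of that action. For convex losses, regret $poly(d)\sqrt T$ is attainable. The bounded losses used for robust classification, such as the ramp and the sigmoid, are not convex.

Zhang et al. (2015) proposed a bandit model for such losses and proved an $\widetilde O(poly(d)T^{2/3}+\sqrt{TV_T})$ regret bound under non-degeneracy conditions, where $V_T$ is the variation of the target vectors. In classification, the target vector is the label times the instance. Hence $V_T$ is typically of order $T$, and the bound is vacuous. They asked when Hannan consistency is possible, what the lower bound is, and what happens against an adaptive adversary.

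We answer these questions for arbitrary target vectors in the following protocol. Let $\mathcal F$ be a class of non-increasing functions from $\mathbb R$ to $[0,1]$.

- In round $t$, the adversary selects $f_t\in\mathcal F$ and a unit vector $\mathbf u_t$, possibly using the past. At the same time the learner selects any $\mathbf x_t\in\mathbb R^d$.
- The learner observes only a number $c_t\in[0,1]$. Given the past and these choices, its mean is $f_t(\mathbf u_t^\top\mathbf x_t)$.

Performance is measured by
$$\text{regret}=\sum_{t=1}^Tf_t(\mathbf u_t^\top\mathbf x_t)-\inf_{\|\mathbf x\|\le1}\sum_{t=1}^Tf_t(\mathbf u_t^\top\mathbf x).$$
We write $\mathcal R(\mathcal F,d,T)$ for the minimax expected regret. We write $\mathcal R^{\rm obl}$ when the adversary is oblivious, that is, fixes all $(f_t,\mathbf u_t)$ in advance. Our lower bounds use Bernoulli feedback.

Unlike Zhang et al., we do not require $\|\mathbf x_t\|\le1$. The learner still submits a linear classifier, but chooses its scale. Proposition 1 shows that, under the norm constraint, even the sigmoid loss admits no bound $poly(d)T^\alpha$ with $\alpha<1$.

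We first bound the regret from both sides by polynomial approximation errors. Up to the behavior at $\pm1$, and for classes closed under reflection, consistency corresponds to equicontinuity and polynomial rates correspond to analyticity. We then determine the rate for Lipschitz losses in high dimension. Finally, for a family of known losses that includes the sigmoid, we compute the optimal exponent of $T$ exactly. It is determined by the complex singularities of the loss.

## Related Work

### Online Convex Optimization

For adversarial convex losses, Bakhtiari et al. (2026) obtain bandit regret of order $d^{3/2}\sqrt T$. Lattimore (2021) obtains $\widetilde O(d\sqrt T)$ for convex ridge losses with a fixed direction. Foster et al. (2018) show the benefit of predicting outside the comparator class in online logistic regression.

### Online Non-convex Optimization

Discretization handles all Lipschitz losses, but its exponent tends to one as $d$ grows (Kleinberg 2004). Better rates are known under hidden convexity (Barakat et al. 2026) and for perturbed linear losses (Cheng, Hatano, and Takimoto 2026). Generalized linear, ridge and single-index bandits assume a fixed direction (Filippi et al. 2010; Rajaraman et al. 2024; Dey, Bhore, and Ghosh 2026). On the unit ball, even a fixed direction can require exponentially many rounds (Dong, Yang, and Ma 2021). Feldman (2011) studies learning classifiers from loss values when the data distribution is fixed.

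Several of our tools have precedents. Shalev-Shwartz, Shamir, and Sridharan (2011) approximate the sigmoid by power series with small coefficients, in order to learn efficiently from full information. Hiding a direction by moment matching is standard in statistical query lower bounds (Diakonikolas et al. 2021). Polyanskiy, Suresh, and Wu (2017) obtain exact statistical exponents from duality and complex interpolation. Gaussian likelihood ratios appear in bandit estimators (Lattimore and György 2023), and Gaussian perturbations of classifiers appear in PAC-Bayes analysis (Langford and Shawe-Taylor 2002).

## An Algorithm for Arbitrary Target Vectors

Throughout, $N=T/d$, and $C,c$ denote positive constants whose values may change. The *reflection* of $f$ is $\check f(z)=1-f(-z)$, and $f$ is *symmetric* if $f=\check f$. We call $f$ a *probit mixture* if
$$f(z)=\mathrm E[\Phi(-Sz)]$$
for a random variable $0<S<\infty$, where $\Phi$ is the standard normal distribution function. Probit mixtures are continuous and symmetric. They include the sigmoid $1/(1+e^{Lz})$ and the loss $\frac12-\frac1\pi\arctan(Lz)$ (Andrews and Mallows 1974).

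### The Algorithm

Assume $d\le T$. We run exponential weights on a net of the unit ball. The net is exponentially large, but one observation estimates the loss of all its points, with a variance that does not grow with $d$.

> **Algorithm 1**
>
> **Input:** a sampling rule and a number $V$.
>
> Let $\mathcal N$ be a $1/N$-net of the unit ball with $|\mathcal N|\le(3N)^d$. Set $\lambda=\sqrt{\log(3N)/(VN)}$.
>
> **For** $t=1,\dots,T$:
> 1. Draw $\mathbf w_t\in\mathcal N$ from $p_t(\mathbf x)\propto\exp(-\lambda\sum_{s<t}\tilde g_s(\mathbf x))$.
> 2. Use the rule to choose $\mathbf x_t$, receive $c_t$, and form $\hat g_t(\mathbf x)$ for all $\mathbf x\in\mathcal N$.
> 3. Set $\tilde g_t(\mathbf x)=\hat g_t(\mathbf x)\mathbb 1\{|\hat g_t(\mathbf x)|\le1/\lambda\}$.

**Rule A (unknown losses).** Fix $\delta\in(0,1]$. Set $n=\lfloor\delta^2\log N/648\rfloor$, $\eta=N^{-1/4}$ and $V=\sqrt N$. If $n=0$, play arbitrarily. Otherwise define $a_j$ and $\tau_j$ by
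$$\Psi(q)=\sum_{i=n+1}^{3n}\min\Big\{1,\frac{i-n}n\Big\}\binom{3n}iq^i(1-q)^{3n-i}=\sum_{j=n+1}^{3n}a_jq^j,\qquad \tau_j=\frac{j\delta^2}{81n^2}.$$
With probability $1-\eta$, play $\mathbf w_t$ and set $\hat g_t=0$. With probability $\eta$, draw $j$ uniformly from $\{n+1,\dots,3n\}$, play a centered Gaussian vector $\mathbf x_t$ with covariance $\tau_jI$, and set
$$\hat g_t(\mathbf x)=\frac{2na_jc_t}{\eta}\exp\Big(\frac{\mathbf x_t^\top\mathbf x-\|\mathbf x\|^2/2}{\tau_j}\Big).$$

**Rule B (a known probit mixture).** This rule uses an odd polynomial $g(z)=\sum_jb_jz^j$ and a large scale $\Lambda$. They are chosen, together with $V$, in the proof of Theorem 4. Expand $\operatorname{sign}=\sum_{j\text{ odd}}s_jH_j$ in orthonormal Hermite polynomials, and define $W_{\mathbf 0}=0$ and
$$W_{\mathbf x}(\mathbf y)=-2\sum_{j\text{ odd}}\frac{b_j\|\mathbf x\|^j}{s_j}H_j\Big(\frac{\mathbf y^\top\mathbf x}{\|\mathbf x\|}\Big).$$
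Let $\bar s$ be a median of $S$. Draw $S$ and a standard Gaussian vector $\boldsymbol\xi$. Put $\boldsymbol\mu=S\mathbf w_t$ and $\mathbf y=\boldsymbol\mu+\boldsymbol\xi$. Play $\Lambda\mathbf y$ and set
$$\hat g_t(\mathbf x)=c_t\,\frac{\mathbb 1\{S\le\bar s\}}{\Pr(S\le\bar s)}\,e^{-\boldsymbol\mu^\top\mathbf y+\|\boldsymbol\mu\|^2/2}\,W_{\mathbf x}(\mathbf y).\tag{1}$$
The perturbed classifier errs with probability exactly $f(\mathbf u_t^\top\mathbf w_t)$, so this exploration costs nothing as $\Lambda\to\infty$.

### The Main Results

**Regret Bounds for General Losses.** Define
$$A_n(f,a)=\min_{\deg p\le n}\ \sup_{|z|\le a}|f(z)-p(z)|.$$

**Theorem 1.** *Let $d\le T$, $\delta\in(0,1]$ and $n=\lfloor\delta^2\log(T/d)/648\rfloor$. Against any adaptive adversary, Algorithm 1 with Rule A satisfies, for an absolute constant $C$,*
$$\mathrm E[\text{regret}]\le12\,\mathrm E\sum_{t=1}^TA_n(f_t,1+\delta)+CTe^{-2n}.$$

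**Theorem 2.** *Let $f,\check f\in\mathcal F$, $\delta\in(0,1)$, $n=\lceil2\delta^{-1}\log(2T)\rceil$ and $d\ge17n/\delta^2$. Then*
$$\mathcal R^{\rm obl}(\mathcal F,d,T)\ge\tfrac T2A_n(f,1-\delta)-\sqrt T.$$

We recall two classical facts (DeVore and Lorentz 1993). The quantity $\sup_{f\in\mathcal F}A_n(f,a)$ tends to zero if and only if $\mathcal F$ is equicontinuous on $[-a,a]$. It decays exponentially if and only if the restrictions to $[-a,a]$ have uniformly bounded holomorphic extensions to a common complex neighborhood. In that case we call $\mathcal F$ *uniformly analytic* on $[-a,a]$. Theorem 1, and Theorem 2 with $d=\Theta(\log T)$, therefore give the following.

**Corollary 1.** *Let $\mathcal F$ be closed under reflection.*

1. *For $\mathcal R/T\to0$ as $T/d\to\infty$, equicontinuity on $[-a,a]$ for some $a>1$ is sufficient. Equicontinuity on $[-a,a]$ for every $a<1$ is necessary.*
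2. *For a bound $\mathcal R\le poly(d)T^\alpha$ with some $\alpha<1$, the same statements hold with uniform analyticity in place of equicontinuity.*

For Lipschitz losses we obtain the rate up to absolute constants.

**Theorem 3.** *Let $L\ge2$, and let $\mathcal F$ be any class of $L$-Lipschitz losses containing the ramp $\min\{1,\max\{0,\frac12-Lz\}\}$. If $T\ge C$ and $d\ge C\log T$, then*
$$\mathcal R^{\rm obl}=\Theta\Big(T\min\Big\{1,\frac L{\log T}\Big\}\Big).$$
*If also $d\le T/2$, then*
$$\mathcal R=\Theta\Big(T\min\Big\{1,\frac L{\log(T/d)}\Big\}\Big).$$

The first rate holds however large $d$ is.

**The Exact Exponent for a Known Loss.** On the open complex unit disk define
$$\omega(z)=\frac2\pi\Big|\arg\frac{1+z}{1-z}\Big|,\qquad\Omega_\kappa=\{z:|z|<1,\ \omega(z)<\kappa\}.$$
The set $\Omega_\kappa$ is a convex lens with corners $\pm1$, and $\Omega_1$ is the disk. Let $\kappa(f)$ be the supremum of those $\kappa\in(0,1]$ for which $f|_{(-1,1)}$ extends holomorphically to $\Omega_\kappa$, or zero if there are none. Let $\alpha(f)$ be the infimum of those $\alpha$ for which $\mathcal R(\{f\},d,T)\le poly(d)T^\alpha$ for all $d,T$.

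**Theorem 4.** *Let $f$ be continuous and symmetric with $f(1)<\frac12$.*

1. *We have $\alpha(f)\ge1-\kappa(f)/2$. Moreover, $\mathcal R\ge c_f\sqrt{dT}$ for $3\le d\le T$.*
2. *If $f$ is a probit mixture, then $\mathcal R\le C_{f,\kappa}T(d/T)^{\kappa/2}$ for every $0<\kappa<\kappa(f)$. Hence*
$$\alpha(f)=1-\kappa(f)/2.$$
3. *If $f$ is real analytic near $\pm1$, then $\alpha(f)\le2/(2+\kappa(f))$.*

When $\kappa(f)=1$, part 3 gives the exponent $2/3$ with no condition on the variation. For the sigmoid, the poles nearest the origin are $\pm i\pi/L$, and $\omega(iy)=\frac4\pi\arctan|y|$. In this case we also determine the dependence on $d$.

**Theorem 5.** *Fix $L>0$ and $f(z)=1/(1+e^{Lz})$. As $T\to\infty$, uniformly over $\log^2T\le d\le T$,*
$$\mathcal R(\{f\},d,T)=d^{1-\alpha}T^{\alpha+o(1)},\qquad\alpha=\max\Big\{\frac12,\frac2\pi\arctan\frac L\pi\Big\}.$$

Thus the exponent of $T$ is $1/2$ exactly when $L\le\pi$.

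**The Norm of the Actions.** The last result adapts familiar arguments (Dong, Yang, and Ma 2021; Rajaraman et al. 2024) to show that the learner must leave the unit ball.

**Proposition 1.** *Suppose the learner must satisfy $\|\mathbf x_t\|\le r$.*

1. *If $1\le r^2\le d/(8\log(32T))$, some known 1-Lipschitz loss forces expected regret at least $T/8$.*
2. *If $r=1$, no sigmoid loss admits a bound $poly(d)T^\alpha$ with $\alpha<1$.*

The exploratory actions of Rule A have mean squared norm $O(d/\log N)$. For $d\le\sqrt T$, this is the order of the threshold in part 1.

## Analysis

We use the classical inequalities of Jackson, Markov, Bernstein and Chebyshev for polynomials (DeVore and Lorentz 1993). We write $\mathrm E_t$ for expectation given the past and $(f_t,\mathbf u_t)$. We also write $\ell_t(\mathbf x)=f_t(\mathbf u_t^\top\mathbf x)$ and $h=f-\frac12$.

### Proof of Theorem 1

The claim is trivial for $n=0$. For $n\ge1$ we need two lemmas.

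**Lemma 1.** *Let $g_t=\mathrm E_t\hat g_t$, and suppose $\mathrm E_t\hat g_t(\mathbf x)^2\le V$ on $\mathcal N$. Then*
$$\mathrm E\Big[\sum_t\langle p_t,g_t\rangle-\min_{\mathbf x\in\mathcal N}\sum_tg_t(\mathbf x)\Big]\le6T\sqrt{V\log(3N)/N}.$$

**Lemma 2.** *Let $K=\sum_ja_j\phi_{\tau_j}$, where $\phi_\tau$ is the centered normal density on $\mathbb R$ with variance $\tau$. Then $\sum_j|a_j|\le27^n$. For every measurable $f:\mathbb R\to[0,1]$ and $|z|\le1$,*
$$|(f*K)(z)-f(z)|\le5A_n(f,1+\delta)+6e^{-2n}.$$

The exponential in Rule A is the likelihood ratio that moves the Gaussian mean from $\mathbf 0$ to $\mathbf x$. Since $\|\mathbf u_t\|=1$, it follows that $g_t(\mathbf x)=(f_t*K)(\mathbf u_t^\top\mathbf x)$. Furthermore,
$$\mathrm E_t\hat g_t(\mathbf x)^2\le\frac{2n}\eta\sum_ja_j^2e^{1/\tau_j}\le\frac{2n\,729^ne^{81n/\delta^2}}\eta\le\frac{e^{162n/\delta^2}}\eta\le\sqrt N.$$

The best approximating polynomial is bounded by $3/2$ on $[-1,1]$. By Markov's inequality, moving the comparator to the net changes $\ell_t$ by at most $2A_n(f_t,1+\delta)+2n^2/N$. Exploration costs at most $\eta$ per round. Applying Lemma 2 to the learner and to the comparator, and then Lemma 1, gives
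$$\mathrm E[\text{regret}]\le12\,\mathrm E\sum_tA_n(f_t,1+\delta)+T\Big(12e^{-2n}+\frac{2n^2}N+\frac{1+6\sqrt{\log(3N)}}{N^{1/4}}\Big).$$
The theorem follows because $e^{-2n}\ge N^{-1/324}$. ∎

### Proof of Lemma 1

Let $D=d\log(3N)$. Since $\lambda|\tilde g_t|\le1$, the usual analysis of exponential weights gives
$$\sum_t\langle p_t,\tilde g_t\rangle-\min_{\mathbf x}\sum_t\tilde g_t(\mathbf x)\le D/\lambda+\lambda\sum_t\langle p_t,\tilde g_t^2\rangle.$$
Clipping has bias $|\mathrm E_t\tilde g_t-g_t|\le\lambda V$. Hence $\mathrm E_te^{\lambda\tilde g_t}\le e^{\lambda g_t+2\lambda^2V}$. Summing the resulting supermartingales over $\mathcal N$ and using Jensen's inequality yields
$$\mathrm E\max_{\mathbf x}\sum_t(\tilde g_t-g_t)(\mathbf x)\le D/\lambda+2\lambda VT.$$
The quantity in the lemma is therefore at most $2D/\lambda+4\lambda VT=6\sqrt{VTD}$. ∎

### Proof of Lemma 2

Expanding $\Psi$ gives $\sum_j|a_j|\le\sum_i\binom{3n}i2^{3n-i}=27^n$.

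After rescaling its argument, the Fourier transform of $K$ is $U(s)=\Psi(e^{-s^2/2})$. The polynomial $1-\Psi(q)$ is divisible by $(1-q)^{n+1}$, so $U(s)=1+O(s^{2n+2})$. Thus $p*K=p$ for every polynomial $p$ of degree at most $n$.

The polynomial $\Psi$ is the Bernstein polynomial of a non-decreasing 3-Lipschitz function vanishing at zero. Hence $0\le\Psi'\le3$ and $0\le\Psi(q)\le3q$ on $[0,1]$. Rescaling preserves $\|K\|_1$. Cauchy–Schwarz with weight $1+y^2$ and Plancherel's identity give
$$\|K\|_1^2\le\frac12\int(U^2+U'^2)\le\frac92\int(1+s^2)e^{-s^2}ds<16.$$

Let $p$ attain $A=A_n(f,1+\delta)$, and write $f*K-f=(f-p)*K-(f-p)$. The last term and the part of the convolution with $|y|\le\delta$ contribute at most $5A$.

For the remaining part, Chebyshev's growth bound gives $|(f-p)(z-y)|\le3\cdot2^ne^{n|y|}$. If $Y$ is centered normal with variance $\tau\le\delta^2/(27n)$, Cauchy–Schwarz gives
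$$\mathrm E\big[e^{n|Y|}\mathbb 1\{|Y|>\delta\}\big]\le2e^{n^2\tau-\delta^2/(4\tau)}\le2e^{-6.7n}.$$
This part is therefore at most $6\cdot54^ne^{-6.7n}\le6e^{-2n}$. ∎

### Proof of Theorem 2

All our lower bounds use the following construction, with $d\ge3$. Let $\nu$ be a finitely supported signed measure on $[-1,1]$ with total variation norm $\|\nu\|\le1$. Write $\nu(q)=\int q\,d\nu$, and let $\mathbf v$ be a unit vector. The loss $1-f(\mathbf u^\top\mathbf x)=\check f(-\mathbf u^\top\mathbf x)$ is available to the adversary.

A *neutral* loss is $f(\mathbf e_1^\top\mathbf x)$ or $1-f(\mathbf e_1^\top\mathbf x)$, chosen by a fair coin. A *$(\nu,\mathbf v)$-loss* is drawn as follows. Select each $z$ with probability $|\nu(\{z\})|/2$, and draw a uniform unit vector $\mathbf u$ subject to $\mathbf u^\top\mathbf v=z$. Use $1-f(\mathbf u^\top\mathbf x)$ if $\nu(\{z\})>0$, and $f(\mathbf u^\top\mathbf x)$ otherwise. With the remaining probability use a neutral loss.

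Feedback is Bernoulli. Its mean at $\mathbf x$ is $\frac12-G_{\mathbf v}(\mathbf x)$, where the *gain* is
$$G_{\mathbf v}(\mathbf x)=\frac12\int\mathrm E[h(\mathbf u^\top\mathbf x)\mid\mathbf u^\top\mathbf v=z]\,d\nu(z).$$
Note that $|G_{\mathbf v}|\le\|\nu\|/4$ and $G_{\mathbf v}(\mathbf v)=\nu(h)/2$.

Let $P_j$ be the Gegenbauer polynomial of degree $j$ for the sphere in $\mathbb R^d$, normalized by $P_j(1)=1$. For uniform $\mathbf v$, put
$$\Delta(\nu)=\sup_{j\ge0}|\nu(P_j)|,\qquad\rho^2=\sup_{\mathbf x}\mathrm E_{\mathbf v}G_{\mathbf v}(\mathbf x)^2,$$
where $\mathbf x$ ranges over the permitted actions. The *transcript* is the list of actions and feedback.

**Lemma 3.** *We have $\rho\le\Delta(\nu)/4$. After $m$ rounds of $(\nu,\mathbf v)$-losses, the joint law of $\mathbf v$ and the transcript is within total variation distance $2\sqrt m\rho$ of its law under fair-coin feedback. This remains true if some rounds, chosen using $\mathbf v$ and the earlier transcript, are made neutral.*

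**Lemma 4.** *Let $n\ge1$ and $d\ge17n/\delta^2$. For $j>n$ and real $|z|\le1-\delta$, we have $|P_j(z)|\le2e^{-\delta n/2}$. For $j\le n$ and complex $|z|\le1-\delta$, we have $|P_j(z)|\le2$.*

Draw a uniform $\mathbf v$ and then $T$ independent $(\nu,\mathbf v)$-losses. Under fair-coin feedback the actions are independent of $\mathbf v$, so $\mathrm E|G_{\mathbf v}(\mathbf x_t)|\le\rho$. By Lemma 3, the true expectation is at most $\rho+\sqrt T\rho/2$. Comparing with $\mathbf v$ gives
$$\mathrm E[\text{regret}]\ge T\big(\nu(h)/2-2\sqrt T\rho\big).\tag{2}$$

By linear programming duality on finite sets and compactness, $A_n(f,1-\delta)$ is the supremum of $\nu(h)$ over those $\nu$ supported in $[-1+\delta,1-\delta]$ that annihilate polynomials of degree at most $n$. For these $\nu$, Lemma 4 gives $\Delta(\nu)\le1/T$. Now apply (2). ∎

### Proof of Lemma 3

Let $h_{\mathbf x,j}$ be the degree-$j$ spherical harmonic component of $\mathbf u\mapsto h(\mathbf u^\top\mathbf x)$. By the Funk–Hecke formula, averaging over $\mathbf u^\top\mathbf v=z$ multiplies this component by $P_j(z)$ (Atkinson and Han 2012). Since $|h|\le\frac12$,
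$$\mathrm E_{\mathbf v}G_{\mathbf v}(\mathbf x)^2=\frac14\sum_j\nu(P_j)^2\|h_{\mathbf x,j}\|_2^2\le\frac{\Delta(\nu)^2}{16}.\tag{3}$$
For $|y|\le\frac14$, both Kullback–Leibler divergences between Bernoulli laws with means $\frac12$ and $\frac12-y$ are at most $4y^2$. By the chain rule, $\mathrm{KL}(\text{fair-coin law}\,\|\,\text{true law})\le4m\rho^2$. Neutral rounds contribute zero. Pinsker's inequality finishes the proof. ∎

### Proof of Lemma 4

Laplace's formula states that $P_j(z)=\mathrm E(z+i\sqrt{1-z^2}X)^j$, where $X$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$ (Atkinson and Han 2012). It is a polynomial identity, so it holds for complex $z$. The spherical cap bound gives
$$\Pr(|X|>\delta/2)\le2e^{-(d-1)\delta^2/8}\le e^{-n}.$$
For real $z$, the base of the power has modulus at most $1$, and at most $1-\delta/2$ when $|X|\le\delta/2$. For complex $z$, its modulus is at most $1-\delta+\sqrt2|X|$. This is always below $e$, and is at most $1$ when $|X|\le\delta/2$. Both claims follow. ∎

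### Proof of Theorem 3

We first show that an adaptive adversary can repeatedly restart the learner's problem while keeping one comparator good. For an integer $k\ge1$, let
$$T_0=\min\{T,\lceil2000k^2T/d\rceil\}.\tag{4}$$
A *block* consists of $T_0$ rounds with a uniform hidden vector $\mathbf v$. A round is *active* if the sum of $G_{\mathbf v}(\mathbf x_s)^2$ over earlier rounds of the block is at most one. Active rounds use $(\nu,\mathbf v)$-losses, and the others are neutral.

Let $\Gamma$ be the supremum, over learners, of the expected total gain in a block. The squared gains of the active rounds sum to at most $17/16$, so $\Gamma\le2\sqrt{T_0}$.

**Lemma 5.** *Let $f$ be continuous with $f,\check f\in\mathcal F$. Put $\gamma=\max_{\|\mathbf x\|=1}|G_{\mathbf v}(\mathbf x)|$, and choose the sign of $\nu$ so that $G_{\mathbf v}$ attains $\gamma$ on the sphere. If $\Delta(\nu)\le1/(8\sqrt{T_0})$ and $\|\nu\|A_k(f,1)\le\gamma/16$, then*
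$$\mathcal R\ge\lfloor T/T_0\rfloor(\gamma T_0/2-\Gamma).$$

Its dual form turns a regret bound into a polynomial.

**Lemma 6.** *Let $f$ be continuous with $f,\check f\in\mathcal F$. Let $a=1-\delta\in(0,1)$, $n=\lceil\delta^{-1}\log(256T_0)\rceil$ and $d\ge17n/\delta^2$. Put*
$$\beta=32\big(\mathcal R/T+T_0^{-1/2}+A_k(f,1)\big).$$
*There is a polynomial $g$ of degree at most $n$ with $|g-f|\le\beta$ on $[-a,a]$ and $|g|\le17\beta\sqrt{T_0}$ on the complex disk $|z|\le a$.*

**Lemma 7.** *The ramp with $L\ge2$ satisfies $A_n(f,\frac12)\ge cL/(L+n)$.*

*Upper bounds.* Jackson's inequality gives $A_n(f,2)\le CL/n$. Theorem 1 with $\delta=1$, together with $\mathcal R\le T$, gives the adaptive bound.

Against an oblivious adversary, let $m=\lceil\log^2T\rceil$. Draw an $m\times d$ matrix $\Pi$ with independent centered normal entries of variance $1/m$. Run the algorithm in $\mathbb R^m$, and play $\Pi^\top\mathbf y$ when it proposes $\mathbf y$. It faces the targets $\Pi\mathbf u_t/\|\Pi\mathbf u_t\|$ and losses with Lipschitz constants $L\|\Pi\mathbf u_t\|$. Since $\mathrm E\|\Pi\mathbf u_t\|\le1$, its expected regret is at most $CLT/\log T$.

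The original comparator $\mathbf x$ is independent of $\Pi$. Put $\mathbf x'=\Pi\mathbf x/\max\{1,\|\Pi\mathbf x\|\}$. Both $\operatorname{Var}\langle\Pi\mathbf u_t,\Pi\mathbf x\rangle$ and $\mathrm E(\|\Pi\mathbf x\|-1)_+^2$ are at most $2/m$. Hence
$$\mathrm E|\langle\Pi\mathbf u_t,\mathbf x'\rangle-\mathbf u_t^\top\mathbf x|\le2\sqrt{2/m},$$
and changing the comparator costs at most $3LT/\log T$.

*Lower bounds.* The oblivious bound follows from Theorem 2 with $\delta=\frac12$ and Lemma 7.

For the adaptive bound, use Lemma 6 with $\delta=\frac12$ and $k=\lceil M(L+\log N)\rceil$, where $M$ is a large absolute constant. With Lemma 7 and Jackson's inequality, it gives
$$\frac{cL}{L+n}\le\frac{\mathcal R}T+\frac1{\sqrt{T_0}}+\frac{CL}k.$$
Here $n\le C\log T_0\le C(L+\log N+\log M)$ and $T_0\ge\min\{T,M^2\}$. For large $M$ and $T$, each of the last two terms is at most a third of the left side. Thus $\mathcal R/T\ge c'L/(L+\log N)$. ∎

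### Proof of Lemma 5

We use the transportation inequality on the sphere in $\mathbb R^d$ (Otto and Villani 2000). Any law $\pi$ can be coupled with the uniform law $\sigma$ so that the mean squared geodesic distance is at most $2\,\mathrm{KL}(\pi\|\sigma)/(d-2)$.

Fix a learner, viewed as a randomized map from transcripts to actions. By rotational symmetry, there is $z_0$ such that $G_{\mathbf v}(\mathbf x)=\gamma$ for all unit $\mathbf x,\mathbf v$ with $\mathbf x^\top\mathbf v=z_0$.

The adversary draws a uniform unit comparator $\mathbf w$. It plays $B=\lfloor T/T_0\rfloor$ blocks, followed by neutral rounds. Before block $b$, it optimally couples the posterior law of $\mathbf w$, given the transcript, with $\sigma$. It draws $\mathbf w'_b$ from this coupling conditionally on $\mathbf w$. It then draws the hidden vector $\mathbf v_b$ uniformly subject to $\mathbf v_b^\top\mathbf w'_b=z_0$.

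Both $\mathbf w'_b$ and $\mathbf v_b$ are uniform and independent of the earlier transcript. The learner's expected gain per block is therefore at most $\Gamma$.

Given the earlier transcript, block $b$ depends on $\mathbf w$ only through $\mathbf v_b$. The information it reveals about $\mathbf w$ is at most the expected divergence of its law, given $\mathbf v_b$, from the fair-coin law. This is at most $4\cdot17/16<5$. So the information about $\mathbf w$ before any block is at most $5(B-1)\le5d/(2000k^2)$. The transportation inequality and $d-2\ge d/3$ give
$$\mathrm E\operatorname{dist}(\mathbf w,\mathbf w'_b)\le\frac1{8k}.$$

On the sphere, $G_{\mathbf v_b}$ is within $\gamma/32$ of a polynomial of degree at most $k$, which is then bounded by $2\gamma$. Bernstein's inequality along a great circle gives
$$G_{\mathbf v_b}(\mathbf w)\ge\gamma-\gamma/16-2\gamma k\operatorname{dist}(\mathbf w,\mathbf w'_b).$$
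By Markov's inequality under fair-coin feedback and Lemma 3, the block contains an inactive round with probability at most $T_0\rho^2+2\sqrt{T_0}\rho\le\frac18$. The expected gain of $\mathbf w$ in the block is thus at least
$$\gamma T_0\big(\tfrac78-\tfrac1{16}-\tfrac14\big)\ge\gamma T_0/2.$$
Summing over blocks proves the claim. ∎

### Proof of Lemma 6

Neutral losses show that $\mathcal R\ge0$. Let $\nu$ be supported in $[-a,a]$, and put $D(\nu)=\max_{j\le n}|\nu(P_j)|$.

Suppose $D(\nu)\le1/(8\sqrt{T_0})$. By Lemma 4, the same bound holds for $\Delta(\nu)$. Either $\gamma<16A_k(f,1)$, or Lemma 5 applies and gives $\gamma\le4\mathcal R/T+4/\sqrt{T_0}$. In both cases $\nu(h)\le2\gamma\le\beta$. By rescaling, every $\nu$ with $\|\nu\|\le1$ therefore satisfies
$$\nu(h)\le\beta+8\beta\sqrt{T_0}\,D(\nu).$$

The minimax theorem, with compact domain for $\mathbf b$, now yields
$$\min_{\|\mathbf b\|_1\le8\beta\sqrt{T_0}}\ \sup_{[-a,a]}\Big|h-\sum_{j\le n}b_jP_j\Big|=\sup_{\|\nu\|\le1}\big[\nu(h)-8\beta\sqrt{T_0}D(\nu)\big]\le\beta.$$
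Take $g=\frac12+\sum_jb_jP_j$ for a minimizer $\mathbf b$. By Lemma 4, $|g|\le\frac12+16\beta\sqrt{T_0}\le17\beta\sqrt{T_0}$ on the disk. ∎

### Proof of Lemma 7

By monotonicity in $n$, we may assume $n\ge L$. Let $A=A_n(f,\frac12)$. The $(L/2)$-Lipschitz function $\varphi(\theta)=f(\frac12\cos\theta)$ is within $A$ of a trigonometric polynomial $q$ of degree at most $n$.

Taylor's formula with step $1/n$ and Bernstein's inequality $\|q''\|_\infty\le n\|q'\|_\infty$ give $\|q'\|_\infty\le4nA+L$. Hence $\|q''\|_\infty\le n(4nA+L)$.

At $\theta_0=\arccos(1/L)$, the central second difference of $\varphi$ with step $1/(8n)$ is at least $L/(32n)$. Therefore
$$\frac L{32n}\le4A+\frac{4nA+L}{64n},$$
so $A\ge L/(300n)$. ∎

### Proof of Theorem 4

Constants in this proof may depend on $f$ and on the fixed parameters $a,\alpha,\kappa$.

*Part 1.* Choose a constant $k$ with $A_k(f,1)\le|h(1)|/32$. Let $\nu$ have a single atom of mass $-\Delta$ at $1$, where $\Delta=|h(1)|/(4\sqrt{T_0})$. Then $G_{\mathbf v}(\mathbf x)=-\Delta h(\mathbf v^\top\mathbf x)/2$ and $\gamma=\Delta|h(1)|/2$, and every round of a block is active.

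Since $h$ is odd, the expected gain under fair-coin feedback is zero. Lemma 3 then gives $\Gamma\le T_0^{3/2}\Delta^2/4=\gamma T_0/8$. By Lemma 5, $\mathcal R\ge cT/\sqrt{T_0}\ge c\sqrt{dT}$. In particular, $\alpha(f)\ge\frac12$.

The function $\omega$ is harmonic in each open half-disk, with boundary values $0$ on the diameter and $1$ on the arc. The two-constants theorem (Ransford 1995) therefore states that, if an entire function satisfies $|q|\le\epsilon$ on $[-a,a]$ and $|q|\le\epsilon M$ on $|z|\le a$, then
$$|q(z)|\le\epsilon M^{\omega(z/a)}\qquad(|z|<a).\tag{5}$$

There is nothing more to prove if $\alpha(f)=1$. Otherwise fix $\alpha\in(\alpha(f),1)$ and $a\in(0,1)$. Apply Lemma 6 with $T=2^i$, $d=\Theta(i)$, and $k$ so large that $T_0=T$ and $A_k(f,1)\le1/T$. This gives polynomials $q_i$ with $\beta\le C2^{i(\alpha-1)}$. By (5),
$$|q_{i+1}(z)-q_i(z)|\le C2^{i(\alpha-1+\omega(z/a)/2)}.$$
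Thus $q_i$ converges locally uniformly on $a\Omega_{2(1-\alpha)}$ to a holomorphic extension of $f$. These extensions agree as $a\uparrow1$, so $\kappa(f)\ge2(1-\alpha)$. Now let $\alpha\downarrow\alpha(f)$.

*Part 2.* We need a matching approximation result.

**Lemma 8.** *Let $f$ be symmetric and real analytic near $\pm1$, and let $0<\kappa<\kappa(f)$. For every $M\ge2$ there is an odd real polynomial $g(z)=\sum_jb_jz^j$ of degree $J\le C\log M$ with*
$$\sup_{[-1,1]}|g-h|\le CM^{-\kappa},\qquad\sum_jj|b_j|\le CM^{1-\kappa}.$$

A probit mixture is analytic near $\pm1$, because $\Phi$ is entire and bounded on the sectors $|\arg(\pm z)|\le\pi/8$. We may assume $N\ge4$. Use Rule B with the polynomial for $M=\sqrt N$.

Sheppard's formula $\sum_js_j^2z^j=\frac2\pi\arcsin z$ implies $s_j^2\ge2/(\pi j^2)$ for odd $j$. For standard normal variables $Z,Z'$ with correlation $r$, we have $\mathrm E[H_i(Z)H_j(Z')]=r^j\mathbb 1\{i=j\}$. Hence, for unit $\mathbf u$ and $\|\mathbf x\|\le1$,
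$$\mathrm E\big[\mathbb 1\{\mathbf u^\top\boldsymbol\xi<0\}W_{\mathbf x}(\boldsymbol\xi)\big]=g(\mathbf u^\top\mathbf x),\qquad\|W_{\mathbf x}\|_2\le CM^{1-\kappa},\tag{6}$$
where the norm is taken under the standard Gaussian law.

Since $H_j'=\sqrt jH_{j-1}$, Taylor expansion gives $\|W_{\mathbf x}(\cdot-\boldsymbol\mu)\|_2\le e^{\|\boldsymbol\mu\|\sqrt J}\|W_{\mathbf x}\|_2$. Given $\boldsymbol\mu$, the product of the last two factors in (1) has second moment $e^{\|\boldsymbol\mu\|^2}\|W_{\mathbf x}(\cdot-\boldsymbol\mu)\|_2^2$. The multiplier of $c_t$ in (1) thus has second moment at most
$$V=Ce^{C\sqrt{\log N}}N^{1-\kappa}.$$

The variable $\mathbf u_t^\top\mathbf y$ has a conditional density bounded by one. So $f(\Lambda\mathbf u_t^\top\mathbf y)$ tends to $\mathbb 1\{\mathbf u_t^\top\mathbf y<0\}$ in conditional $L^2$ as $\Lambda\to\infty$, uniformly over histories. By (6) and Cauchy–Schwarz, we can fix $\Lambda$ such that
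$$|\mathrm E_t\hat g_t(\mathbf x)-g(\mathbf u_t^\top\mathbf x)|\le1/T,\qquad|\mathrm E_t\ell_t(\mathbf x_t)-\langle p_t,\ell_t\rangle|\le1/T.$$
The second inequality uses the mixture representation of $f$.

Since $f$ is Lipschitz on $[-1,1]$, the net costs at most $CT/N$. Lemmas 1 and 8 now give
$$\mathrm E[\text{regret}]\le CTN^{-\kappa/2}e^{C\sqrt{\log N}}.$$
Starting with a slightly larger $\kappa$ absorbs the last factor. If $\kappa(f)=0$, the identity $\alpha(f)=1$ follows from part 1 and $\mathcal R\le T$.

*Part 3.* We may assume $N\ge8$ and $0<\kappa<\kappa(f)$. Take $M=N^{1/(2+\kappa)}$ and $\eta=M^{-\kappa}$. With probability $1-\eta$, play $\mathbf w_t$ and set $\hat g_t=0$. Otherwise play $\Lambda\boldsymbol\xi$ and set
$$\hat g_t(\mathbf x)=\frac{c_tW_{\mathbf x}(\boldsymbol\xi)}{\eta\,(f(-\infty)-f(\infty))}.$$
Since $\mathrm EW_{\mathbf x}=0$, equation (6) again gives bias at most $1/T$ for large $\Lambda$. Now $V=CM^{2-\kappa}$, so $V/N=CM^{-2\kappa}$. Lemma 1 bounds the regret by $CTN^{-\kappa/(2+\kappa)}\sqrt{\log(3N)}$. ∎

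### Proof of Lemma 8

Choose $\kappa<\kappa_1<\kappa(f)$. The function $h$ is holomorphic on a slightly larger lens than $\Omega_{\kappa_1}$ and on small disks around $\pm1$. It is therefore bounded and holomorphic on $r\Omega_{\kappa_1}$ for some $r>1$. Since $\omega(\tanh\zeta)=\frac4\pi|\operatorname{Im}\zeta|$, the function $F(\zeta)=h(r\tanh\zeta)$ is bounded and holomorphic for $|\operatorname{Im}\zeta|<\kappa_1\pi/4$.

Take a smooth, even, compactly supported real function whose integer translates sum to one. Its inverse Fourier transform $\psi$ is entire and decays rapidly in horizontal strips. For $k\in\mathbb Z$, define
$$F_k(\zeta)=\int_{\mathbb R}F(y)\psi(\zeta-y)e^{ik(\zeta-y)}dy.$$
Moving the contour to $\operatorname{Im}y=-\operatorname{sign}(k)\kappa\pi/4$ gives
$$|F_k(\zeta)|\le Ce^{|k|(|\operatorname{Im}\zeta|-\kappa\pi/4)}\qquad(|\operatorname{Im}\zeta|\le\pi/4).$$
Hence $\sum_kF_k$ converges uniformly on $\mathbb R$. By the partition of unity, its sum is $F$.

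Put
$$Q(z)=\sum_{|k|\le(4/\pi)\log M}F_k(\operatorname{artanh}(z/r)).$$
This function is holomorphic on $|z|<r$, and real and odd on $(-r,r)$. Summing geometric series gives $|Q|\le CM^{1-\kappa}$ on the disk and $|Q-h|\le CM^{-\kappa}$ on $[-1,1]$.

By Cauchy's estimate, its Taylor coefficients satisfy $|b_j|\le CM^{1-\kappa}r^{-j}$. Truncating at degree $\lceil\log M/\log r\rceil$ proves the lemma. ∎

### Proof of Theorem 5

The poles of the sigmoid are the odd multiples of $i\pi/L$. Hence $\kappa(f)=\min\{1,\frac4\pi\arctan\frac\pi L\}$, and $1-\kappa(f)/2=\alpha$. Theorem 4 gives the upper bound, and also the lower bound when $L\le\pi$.

Let $L>\pi$ and fix $a\in(\pi/L,1)$. By analyticity, some $k=\Theta(\log T)$ gives $A_k(f,1)\le1/T$. Then (4) gives $T_0\le CN\log^2T$ and $T_0\to\infty$. Since $d\ge\log^2T$, Lemma 6 applies for large $T$. With its polynomial $g$, put
$$q(z)=1-(1+e^{Lz})g(z).$$
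We have $|q|\le C\beta$ on $[-a,a]$ and $|q|\le C\beta\sqrt{T_0}$ on the disk, while $q(i\pi/L)=1$. By (5),
$$\beta\ge cT_0^{-\omega_a/2},\qquad\omega_a=\tfrac4\pi\arctan\tfrac\pi{aL}<1.$$
The terms $T_0^{-1/2}$ and $A_k(f,1)$ in $\beta$ are of smaller order. Thus $\mathcal R\ge cT(N\log^2T)^{-\omega_a/2}$ for large $T$. Letting $a\uparrow1$ completes the proof. ∎

### Proof of Proposition 1

For part 1, let $f$ equal $1$ on $(-\infty,-1]$, $\frac12$ on $[-\frac12,\frac12]$ and $0$ on $[1,\infty)$, with linear interpolation. Let $\nu$ have mass $-1$ at $1$. Then $\nu(h)=\frac12$, and the cap bound gives
$$\rho^2\le\tfrac18e^{-d/(8r^2)}\le\frac1{256T}.$$
Inequality (2) gives regret at least $T/8$.

For part 2, fix $n$. The sigmoid is not a polynomial, so some $\nu$ annihilates polynomials of degree at most $n$ and has $\nu(h)>0$. For $\|\mathbf x\|\le1$, Taylor's theorem gives
$$\sum_{j>n}\|h_{\mathbf x,j}\|_2^2\le C_n\mathrm E|\mathbf u^\top\mathbf x|^{2n+2}\le C_n'd^{-n-1}.$$
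Since $|P_j|\le1$ on $[-1,1]$, equations (3) and (2) give regret at least $c_nT$ whenever $T\le c_nd^{n+1}$. As $n$ is arbitrary, no bound $poly(d)T^\alpha$ with $\alpha<1$ can hold. ∎

## Conclusion and Future Work

When the learner may choose the scale of its classifier, non-convex ridge losses can be learned from bandit feedback with no restriction on how the targets vary. In the stated ranges of dimension, we determined the minimax regret up to constants for Lipschitz losses, and its exponents in both $d$ and $T$ for the sigmoid.

Three questions remain. For symmetric analytic losses that are not probit mixtures, we only place the exponent between $1-\kappa(f)/2$ and $2/(2+\kappa(f))$. The sharp lower bounds in Theorems 4 and 5 use an adaptive adversary, and we do not know the exact oblivious rates. Finally, Algorithm 1 maintains exponentially many weights, and we do not know which of these rates are attainable in polynomial time.
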